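# Controlling Knockout Tournaments with Erratic Players and Local Upsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The designer of a single-elimination tournament knows the win probability of every possible match and wants a seeding that favors a chosen player. The known fixed-parameter algorithm for this problem needs all but a few matches to be certain. We give a parameterized approximation scheme for a class of instances in which every match may be uncertain. Suppose that, apart from $k$ erratic players with arbitrary win probabilities, the players can be ranked so that an upset across $d$ ranks has probability at most $2^{1-d/k}$. Then a seeding within an additive $\varepsilon$ of the optimum can be found in time $2^{\mathrm{poly}(k/\varepsilon)}$ times a polynomial in the input size. If upsets across more than $k$ ranks are impossible, deciding whether a win can be guaranteed is fixed-parameter tractable in $k$. Under the Exponential Time Hypothesis, exact optimization is not possible in polynomial time even with two erratic players and no other upsets.

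## 1 Introduction

In a single-elimination (SE) tournament, $n=2^h$ players are placed on the leaves of a perfect binary tree. Each inner node is a match between the winners of its two children, and the winner at the root is the champion. The placement is called a *seeding*. A central algorithmic question is how much a designer who chooses the seeding can do for a favorite player $\alpha^*$.

When the result of every match is known, this is Tournament Fixing (TF). It is NP-hard [1], but fixed-parameter tractable (FPT) in the feedback arc set number [11, 5] and in the feedback vertex set number [14] of the digraph of results. In Probabilistic Tournament Fixing (PTF) [12], the designer knows only the probability $P_{u,v}=1-P_{v,u}$ that $u$ beats $v$. The question is whether some seeding lets $\alpha^*$ win with probability at least $p^*$.

Blažej, Gupta, Ramanujan and Strulo [3] gave the first parameterized algorithm for PTF. Their parameters are the number of uncertain pairs and the feedback arc set number of the *certainty digraph*, which has an arc $uv$ when $P_{u,v}=1$. They asked for a probabilistic version of the feedback vertex set parameterization.

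Counting uncertain pairs is restrictive. One unpredictable player already creates $n-1$ of them, as does doubt about all matches between neighbors in a ranking. In a rating model, every pair is uncertain. We handle such instances by restricting where the uncertainty lies.

#### Our contributions

**Definition 1.** Let $k\ge1$ be an integer. An instance of PTF is *$k$-ranked* if there is a set $X$ of at most $k$ *erratic* players and a numbering $1,\dots,r$ of the other, *regular*, players such that
$$P_{v,u}\le 2^{1-(v-u)/k}\qquad\text{for all regular }u<v.$$
It is *$k$-banded* if $X$ and the numbering can be chosen so that $P_{v,u}=0$ whenever $v>u+k$.

Nothing is assumed about matches that involve an erratic player, or about matches between players at most $k$ ranks apart. Every $k$-banded instance is $k$-ranked. Write $\mathrm{OPT}$ for the best winning probability of $\alpha^*$ and $|I|$ for the input size. We prove three results.

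1. On $k$-ranked instances, a seeding with winning probability at least $\mathrm{OPT}-\varepsilon$ can be found in time $2^{(k/\varepsilon)^{O(1)}}|I|^{O(1)}$ (Theorem 16).
2. On $k$-banded instances, whether $\mathrm{OPT}=1$ can be decided in time $2^{k^{O(1)}}|I|^{O(1)}$ (Theorem 17).
3. Under the Exponential Time Hypothesis (ETH), PTF cannot be solved exactly in time $|I|^{o(\log|I|)}$ on $2$-banded instances. Nor can the running time in the first result be improved to $f(k)(|I|/\varepsilon)^{O(1)}$ (Theorem 5).

Both algorithms are deterministic. They are given $k$, but not the ranking or the erratic players.

**Implications for PTF:** Consider the digraph with an arc $uv$ whenever $P_{u,v}>0$. If it has a feedback vertex set of size $k$, the instance is $k$-banded. For this parameter we obtain an answer to the question of [3]. Additive approximation and the case $p^*=1$ are FPT, while under ETH the exact problem is not polynomial even for $k=2$. The lower bound also shows that, in the exact algorithm of [3], "few uncertain pairs" cannot be relaxed to "few players cover all uncertain pairs".

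**Implications for rating models:** The scheme applies to the Bradley–Terry (Elo) model when no range $[x,2x)$ contains more than $k$ of the strengths, even if $k$ further players do not follow the model (Corollary 20).

#### Motivation for the parameter

The feedback parameters for TF describe a ranking with few exceptions. Definition 1 allows two kinds of exception that occur in practice: some players are hard to assess, and closely ranked players can beat each other. An instance whose two parameters from [3] sum to $k$ is $k$-banded, since we can declare one endpoint of each feedback arc and each uncertain pair erratic. In the other direction, a $2$-banded instance can have linearly many uncertain pairs, and its certainty digraph can have linearly many disjoint cycles.

### 1.1 Related work

Vu, Altman and Shoham [12] introduced PTF and proved it NP-hard. Recent work on deterministic TF studies the degrees of the favorite and subset feedback parameters [13, 9]. Work on random models, such as [8], lets the designer see the sampled results before choosing the seeding. Chatterjee, Ibsen-Jensen and Tkadlec [4] study how sensitive a seeding is to errors in $P$. Bhaskar et al. [2] study guarantees under uncertainty in a different format, Challenge the Champ. We know of no earlier parameterized approximation scheme for PTF.

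Several of our tools have precedents. The skeleton defined below is the blueprint subtree of [3], although ours changes as the algorithm runs. Giving larger subtrees to stronger players is in the spirit of the greedy algorithms of [5, 14]. Pruning a dynamic program by rounding goes back to [6], and recovering a good ordering from degrees follows Pilipczuk [10]. The main new ingredients are a way to reorder opponents at little cost (Lemma 11) and a short numerical summary of a partial seeding (Lemma 15).

## 2 Preliminaries

Logarithms are base 2 and $[t]=\{1,\dots,t\}$. The entries of $P$ are rational, and we assume that $1/\varepsilon$ is an integer. Let $T$ be the perfect binary tree of height $h\ge1$. An *outcome* orients each pair of players independently according to $P$. We consider only outcomes of positive probability.

The *value* $\mathrm{val}(\sigma)$ of a seeding $\sigma$ is the probability that $\alpha^*$ is the champion. The distribution of the winner at every node can be computed bottom-up in polynomial time [12]. A *bye* is a placeholder that loses to every player. We identify regular players with their numbers, and write $\min S$ for the smallest player in a subtree $S$ of regular players.

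For a nonempty set $B$ of placed players, the *skeleton* $T_B$ is the union of the paths from their leaves to the root. A node with two children in $T_B$ is a *fork*. If a node has exactly one child in $T_B$, the subtree at its other child is a *side tree*. The nodes of this second kind form maximal paths, called *segments*. There are fewer than $|B|$ forks, fewer than $2|B|$ segments and at most $|B|h$ side trees. Going up a segment, the side trees double in size.

**Lemma 2.** For every constant $c$ and all $x\ge 1$, we have $2^{(x\log 2h)^c}\le 2^{x^{2c}}\cdot O(n)$.

This follows from $ab\le a^2+b^2$ and $(\log 2h)^{2c}\le h+O(1)$.

**Lemma 3.** Orient all pairs so that a regular player $u$ beats a regular player $v$ whenever $v>u+w$. Let $S$ be a subtree of regular players and let $s=\min S$. Then the winner of $S$ is at most $s+wh$. It does not change if all players larger than $s+2wh$ are replaced by byes.

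*Proof.* On the path from $s$ to the root of $S$, the winner's number grows by at most $w$ per round. This gives the first claim.

For the second, treat a bye as $\infty$ and put $\theta_j=s+2wh-jw$. We show that at a node of height $j$, the winners with and without the replacement are equal or both exceed $\theta_j$. This holds at the leaves. Suppose that in one version $u\le\theta_j$ wins a node of height $j\ge1$. By induction, $u$ wins its child in both versions, and its two opponents are equal or both exceed $\theta_{j-1}\ge u+w$. So $u$ wins the node in both versions. At the root of $S$, the winner is at most $s+wh\le\theta_j$. ∎

## 3 The Algorithm for Banded PTF and its Analysis

We first treat banded instances whose ranking is given. Section 4 uses only the statement of Theorem 4.

> **Banded PTF**
>
> **Input:** A matrix $P$, a player $\alpha^*$, an integer $w$, a set $X\ni\alpha^*$ of at most $w$ erratic players, a numbering $1,\dots,r$ of the others with $P_{u,v}=1$ whenever $v>u+w$, and $\varepsilon>0$.
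>
> **Task:** Find a seeding of value at least $\mathrm{OPT}-\varepsilon$.

**Theorem 4.** Banded PTF can be solved in time $2^{(w/\varepsilon)^{O(1)}}|I|^{O(1)}$. If $\mathrm{OPT}=1$, the returned seeding has value $1$.

Before proving this, we show that the error term cannot be removed.

**Theorem 5.** Assume ETH. Consider instances whose certainty digraph is acyclic and in which deleting $k$ players leaves a deterministic linear order.

(a) For $k=2$, PTF cannot be solved on these instances in time $|I|^{o(\log|I|)}$.

(b) There is no function $f$ for which a seeding of value at least $\mathrm{OPT}-\varepsilon$ can be found on them in time $f(k)(|I|/\varepsilon)^{O(1)}$.

*Proof.* Encode a 3-CNF formula by the 0/1 equations $y+\bar y=1$ for each variable and $\ell_1+\ell_2+\ell_3+s+s'=3$ for each clause, where $s,s'$ are fresh unknowns. After padding, this is a system of $N$ equations in $N$ unknowns, with at most five unknowns per equation. By ETH and sparsification [7], there is $c_0>0$ such that these systems cannot be solved in time $O(2^{c_0N})$. We may assume $N=d^2/2$ with $d$ even. Fix $k=2^c\ge2$.

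*Items.* Split the unknowns into $d$ groups of size $d/2$, and the equations into $k/2$ blocks of size at most $\lceil 2N/k\rceil$. An *item* is an assignment to one group. For an item $u$ of group $i$ and a block $j$, write the contributions of $u$ to the equations of the block as the base-6 digits of a number $z_j(u)$. Form $z_j^*$ from the right-hand sides in the same way. Put
$$a_j(u)=d\Big((d+1)^{i-1}+(d+1)^dz_j(u)\Big)-\Big(\sum_{i'=1}^d(d+1)^{i'-1}+(d+1)^dz_j^*\Big).$$
Suppose a set $U$ of $d$ items has $\sum_{u\in U}a_j(u)=0$ for all $j$. Dividing by $d$ and reducing modulo $(d+1)^d$ shows that $U$ has one item from each group. Then there are no carries in base 6, so $U$ solves the system. Conversely, a solution gives such a set. All $|a_j(u)|$ are bounded by an integer $K=2^{O(N/k+d\log d)}$.

*The instance.* Let $h=c+d+1$, $\lambda=(4kh)^{-2}$ and $\theta=\lambda/(2dK)$. The regular players are $\alpha^*$, then the items, then dummies, and each surely beats all later ones. The set $X$ consists of players $x_j^+,x_j^-$ for $j\in[k/2]$. They surely beat $\alpha^*$ and the dummies, and they beat one another with probability $1/2$. Player $x_j^\pm$ beats item $u$ with probability $\exp(-\lambda\pm\theta a_j(u))$.

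Call a seeding *canonical* if $X$ fills a subtree of height $c$ and the first $d$ side trees above it are won by items. Then $\alpha^*$ is in the other half of $T$. Every set $U$ of $d$ items can serve as these winners, because the other half has room for $\alpha^*$ and all unused items. The value is
$$1-e^{-\lambda d}\cdot\frac2k\sum_{j}\cosh\Big(\theta\sum_{u\in U}a_j(u)\Big).$$
This equals $p_0=1-e^{-\lambda d}$ if $U$ solves the system. Otherwise it is at most $p_0-\Gamma$, where $\Gamma=\theta^2/(2k)$.

Now take a seeding that is not canonical. Call a win of a regular player over a player of $X$ a *surprise*. Surprises occur only at the at most $kh$ inner nodes of $T_X$. Given all earlier matches, each has probability at most $\lambda(1+\frac1{2d})$. Hence two or more occur with probability at most $(2\lambda kh)^2=\lambda/4$.

If $\alpha^*$ wins, every path from a player of $X$ to the root contains a surprise. A sole surprise must therefore lie strictly between the lowest common ancestor of $X$ and the root, at a node whose side tree is won by an item. There are at most $d-1$ such nodes. So the value is at most
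$$(d-1)\lambda\big(1+\tfrac1{2d}\big)+\tfrac\lambda4\le\lambda d-\tfrac\lambda4\le p_0-\tfrac\lambda8\le p_0-\Gamma .$$

Round the entries to rationals within $\Gamma/(8n)$. This changes each value by at most $\Gamma/8$. The system can then be decided by solving PTF with $p^*$ within $\Gamma/8$ of $p_0-\Gamma/2$, or by approximating with $\varepsilon=\Gamma/4$.

For fixed $k$ we have $|I|=2^{O(\sqrt N)}$, which gives (a). We also have $1/\varepsilon=2^{O(N/k)+o(N)}$, with an absolute constant in the $O(\cdot)$. Taking $k$ to be a large constant gives (b). ∎

We turn to Theorem 4. The algorithm places $X$ and then the regular players in order of rank. We show that some near-optimal seeding has a simple shape at every moment of this sweep. We then show that partial seedings of simple shape can be compared through a few numbers.

#### The sweep

**Definition 6.** A *prefix at time $t$* is a placement of $X\cup[t]$ on distinct leaves. We define its *bag* $B_t$ recursively, starting from $B_0=X$.

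- A side tree of $T_{B_t}$ is *closed* at time $t$ if it contains a player of $[t]$, and *open* otherwise.
- Player $t+1$ is *active* if it is placed in an open side tree, and *idle* otherwise. Erratic players count as active.
- $B_t$ consists of $X$ and the active regular players in $(t-2w,t]$. Thus $|B_t|\le3w$.

A *run* is a maximal subpath of a segment of $T_{B_t}$ whose side trees are all open or all closed. The *gates* of the prefix are its forks and runs.

**Lemma 7.** Fix a seeding, and let $A$ be a closed side tree at time $t$.

(a) At every later time, $A$ lies inside a closed side tree.

(b) In every outcome, a subtree that contains an active player is won by an active player. Its winner does not change if the idle players are replaced by byes.

(c) The winner of $A$ is at most $t-2w$, and its distribution depends only on the prefix at time $t$.

*Proof.* While $A$ lies in a closed side tree, any player placed in $A$ is idle and does not enter the bag. This gives (a). It also shows that all active players of $A$ are at most $t-2w$.

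The player $s=\min A$ is active. Otherwise, at time $s-1$ its leaf lay in a closed side tree. That tree contains a smaller player, so it strictly contains $A$. By (a), $A$ would not be a side tree at time $t$.

We prove (b) bottom-up. The only case to check is a node where one child has an active winner $a$, and the other child has no active player and is won by $u$. At time $u-1$, the leaf of $u$ lay in a closed side tree. This tree contains an active player, so it contains both children. Hence $a\le u-1-2w$, and $a$ beats $u$.

Part (c) follows from (b) and the first two paragraphs. ∎

**Definition 8.** Two prefixes at the same time are *aligned* if they have the same bag on the same leaves and the same open side trees. They have the same *signature* if an automorphism of $T$ makes them aligned. Let $\gamma$ be a prefix of a seeding $\sigma$, and let $\gamma'$ be aligned with $\gamma$. A *hybrid* of $\gamma'$ and $\sigma$ is any seeding that extends $\gamma'$ and agrees with $\sigma$ on the open side trees.

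**Lemma 9.** Let $\gamma$ be the prefix of $\sigma$ at time $t$, and let $\sigma'$ be a hybrid of $\gamma'$ and $\sigma$. The prefixes of $\sigma$ and $\sigma'$ are aligned at every time $t'\ge t$. If $\gamma'=\gamma$, then $\mathrm{val}(\sigma')=\mathrm{val}(\sigma)$.

*Proof.* We use induction on $t'$. A player larger than $t$ either has the same leaf in both seedings, or lies in both in a tree that was closed at time $t$. In the second case it is idle in both. So the bags continue to agree.

By Lemma 7(a), a side tree is closed at time $t'$ exactly when it contains a tree closed at time $t$, a player of $B_t$, or a player of $[t']$ lying in a tree open at time $t$. This condition is the same in both seedings.

If $\gamma'=\gamma$, the two seedings have the same active players on the same leaves, and Lemma 7(b) applies. ∎

#### A near-optimal seeding with few gates

Call the side trees of $T_X$ *branches*. The order of the branches on a segment matters, because it affects who advances when an erratic player is eliminated. For regular players we have the following.

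**Observation 10.** Let $a\le\theta$ and $c_1,\dots,c_j>\theta+2w$ be regular players. Suppose another regular player $u$ plays $c_1$, the survivor plays $c_2$, and so on, and the last survivor plays $a$. Then the result is the winner of the match between $u$ and $a$, and this player beats every $c_i$.

Indeed, if $u\le\theta+w$, then $u$ beats every $c_i$. Otherwise $a$ beats $u$. In both cases $a$ beats every $c_i$.

Fix an optimal seeding $\sigma_0$. For a branch $S$ of $\sigma_0$, let $l(S)=\min S$, and let $e(S)$ be the smallest player $e$ of $S$ such that $S$ has no player in $(e,e+2w]$. The winner $Y_S$ of $S$ always lies in $[l(S),e(S)]$. Write $A\prec C$ if $e(A)+2w<l(C)$.

At time $t$, call $S$ *old* if $e(S)\le t-2w$, *new* if $l(S)>t$, and *current* otherwise. If $A$ is old and $C$ is new, then $A\prec C$. A current branch contains a player of $(t-2w,t]$, so at most $2w$ branches are current.

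For the moment we ignore the sizes of the branches. An *arrangement* specifies an order of the branches on each segment of $T_X$. Its value is the probability that $\alpha^*$ wins when the independent winners $Y_S$ enter the skeleton in these orders. Put
$$\delta=\frac{\varepsilon}{12w},\qquad f=\frac{w}{\delta^2}+\lceil\log 6wh\rceil,\qquad q=(f+2w+1)\Big(\frac2\delta+5\Big).$$

**Lemma 11.** There is an arrangement with the following properties.

(i) It arises from that of $\sigma_0$ by exchanges of adjacent branches. In each exchange, a branch $C$ moves down past a branch $A\prec C$, and both positions have at least $6wh$ leaves.

(ii) Its value is at least $\mathrm{OPT}-\varepsilon/2$, and is $1$ if $\mathrm{OPT}=1$.

(iii) At every time, each segment splits into at most $q$ intervals, each of which is all old, all new, or a single branch.

*Proof.* We process the segments one at a time. Fix one, and let $V(u)$ be the probability that $\alpha^*$ wins in the present arrangement when $u$ leaves the top of this segment.

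*Anchors.* Scan the branches from the top. The top branch is an *anchor*. A lower branch $S$ is a *follower* if the nearest anchor $A$ above it satisfies $A\prec S$. Otherwise $S$ is an anchor. These labels never change. The anchor *of* a follower is the nearest anchor above it.

For an anchor $A$, let $W(A)$ be the expectation of $V$ at the survivor when $Y_A$ plays the winners of the higher anchors in order. The *level* of a follower with anchor $A$ is $\lfloor W(A)/\delta\rfloor$.

*Frozen branches.* For $x\in X$, let $p_S$ be the probability that $Y_S$ beats $x$. Let $Q_S$ be the product of $1-p_{S'}$ over the branches $S'$ below $S$ on the segment. Freeze $S$ if it has fewer than $6wh$ leaves, or if for some $x\in X$
$$\lceil Q_S/\delta^2\rceil\ne\lceil Q_S(1-p_S)/\delta^2\rceil .$$
At most $f$ branches are frozen.

*Moves.* A move takes an unfrozen follower $C$ down past one or more consecutive unfrozen branches, each $\prec C$, provided the level of $C$ does not decrease. A move reduces the number of pairs $A\prec C$ with $A$ below $C$. We can therefore make moves until none is possible, and (i) holds. The anchors keep their order, and every follower $C$ with anchor $A$ still satisfies $A\prec C$.

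*Proof of (ii).* If a regular player enters the segment from below, then by Observation 10 only the anchors affect who leaves it. In that case nothing changes.

Suppose $x\in X$ enters. Splitting according to the branch that eliminates $x$, the conditional value is
$$V(x)\prod_S(1-p_S)+\sum_SQ_Sc_S,\qquad 0\le c_S\le p_S. \tag{1}$$
By Observation 10, the coefficient $c_S$ of an anchor does not depend on the followers. A follower with anchor $A$ has $c_S=p_SW(A)$.

Use primes for the final order. Levels do not decrease, so $c_S-c'_S\le\delta p_S$. For frozen $S$ we have $Q'_S=Q_S$. For unfrozen $S$, both numbers lie between the survival probabilities of $x$ at the two ends of the maximal unfrozen interval containing $S$. Hence $|Q_S-Q'_S|\le\delta^2$, and $Q_S=0$ if and only if $Q'_S=0$. The loss in (1) is
$$\sum_S(Q_S-Q'_S)c_S+\sum_SQ'_S(c_S-c'_S)\le\delta\sum_{Q_S\ge\delta}Q_Sp_S+\sum_{Q_S<\delta}Q_Sp_S+\delta\sum_SQ'_Sp_S\le3\delta,$$
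since each sum on the right telescopes. Over fewer than $2w$ segments, the loss is at most $6w\delta=\varepsilon/2$.

If (1) equals $1$, then $c_S=p_S$ whenever $Q_S>0$. The top level $1/\delta$ is attained only when $W(A)=1$. So $c'_S=p_S$ whenever $Q'_S>0$, and (1) remains $1$.

*Proof of (iii).* Removing the frozen and current branches leaves at most $f+2w+1$ stretches. In one stretch, consider the maximal groups of consecutive new branches that have an old branch directly above them.

The nearest anchor $A$ above such a group is old, because it is either that old branch or its anchor. The group contains no anchor: its highest anchor $A'$ would satisfy $A\prec A'$ and would have been labeled a follower. So all members of the group are followers of $A$ and have one level.

Two successive groups are separated only by old branches. Taking the lowest member of the upper group down past them would give it the level of the lower group. No move is possible, so the lower group has a strictly smaller level. Thus a stretch has at most $1/\delta+1$ groups, and it splits into at most $2/\delta+4$ old or new intervals. Adding the removed branches gives at most $q$ intervals. ∎

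The next lemma restores the sizes.

**Lemma 12.** There is a seeding with the same skeleton $T_X$ and with value at least that of the arrangement in Lemma 11, in which the subtree at the position of each branch $S$ has its smallest player in $[l(S),e(S)]$.

*Proof.* Consider the branches $C$ that move down at least once. By averaging, we can fix a possible winner $v_C$ for each of them so that conditioning on $Y_C=v_C$ for all of them does not lower the value of the final arrangement. By Lemma 3, $v_C\le l(C)+wh$.

Start from $\sigma_0$ and carry out the exchanges, keeping the following invariant. The subtree representing $S$ has only players that are at least $l(S)$. Its winner is distributed as $Y_S$ until $S$ first moves down, and is surely $v_S$ afterwards.

Suppose $C$, with $2m$ leaves, moves down past $A\prec C$, with $m$ leaves. At most $wh+w+1\le m$ players of $C$ are at most $v_C+w$. Fill the lower position with $v_C$ and $m-1$ players of $C$ larger than $v_C+w$. Then $v_C$ surely wins it. Fill one half of the upper position with the subtree representing $A$, and the other half with the remaining $m$ players of $C$. All of these lose to the winner of $A$.

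The invariant is preserved, and at the end it gives both claims. ∎

Put $g=9wq$ and $J=5w^2h^2$.

**Lemma 13.** There is a seeding $\sigma^*$ with at most $g$ gates at every time and at most $J$ active regular players. Its value is at least $\mathrm{OPT}-\varepsilon/2$, and is $1$ if $\mathrm{OPT}=1$.

*Proof.* Start from the seeding of Lemma 12. For a player $u$ in a branch $S$, let $m(u)$ be the height of the largest subtree of $S$ whose smallest player is $u$. Consider all ways of permuting the players of $S$ that preserve the distribution of its winner. Choose one that lexicographically maximizes the sequence of values $m(u)$, listed by increasing $u$. Doing this in each branch gives $\sigma^*$ and preserves the value.

*Gates.* Consider a segment of $T_{B_t}$. If an erratic player lies below it, its side trees are consecutive branches on a segment of $T_X$. By Lemma 12, the old ones are closed and the new ones are open. So the segment has at most $q$ runs.

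Otherwise the segment lies inside a branch. Suppose a closed side tree $A$ is directly followed by an open side tree with halves $C_1,C_2$. Let $Z$ be the sibling of $A$. Exchange $A$ and $C_1$, so that $((Z,A),(C_1,C_2))$ becomes $((Z,C_1),(A,C_2))$. By Lemma 7(c) and Observation 10 with $\theta=t-2w$, the winner of this subtree is unchanged in every outcome.

The subtree $Z$ contains a bag player, so $y=\max(\min Z,\min A)$ is at most $t$. The exchange therefore increases $m(y)$, and it does not change $m$ on smaller players. This contradicts maximality, so the segment has at most two runs. In total there are at most $3w+6wq\le g$ gates.

*Active players.* Fix a branch $S$ with $s=\min S$. On players larger than $s+2wh$, the function $m$ is non-increasing. Indeed, if $u<v$ are such players and $m(u)<m(v)$, then exchanging them increases the sequence. By Lemma 3, this exchange preserves the winner.

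Let $v\ne s$ be an active player of $S$. At time $v-1$, its leaf lies in an open side tree $Z\subsetneq S$, and $m(v)$ is the height of $Z$. The sibling of $Z$ contains an active player $u$ with $v-2w\le u<v$. Moreover $m(u)\neq m(v)$, since if $u$ is smallest in the sibling of $Z$, it is also smallest under their parent.

Pass from $v$ to $u$ and repeat. The value of $m$ strictly increases as long as the players exceed $s+2wh$, so at most $h$ players of this chain exceed $s+2wh$. Hence $v\le s+4wh$. Each of the at most $wh$ branches thus has at most $5wh$ active players. ∎

#### Summarizing a prefix

Fix a prefix $\gamma$ at time $t<r$. Write $L=[t-2w]$, $B=B_t$ and $R=\{t+1,\dots,r\}$. By Lemma 7(c), in any seeding that extends $\gamma$, every node of $T_B$ is won by a player of $L\cup B\cup R$. Every player of $L$ beats every player of $R$.

The *inputs* of a gate are the one or two gates or leaves of $T_B$ directly below it. Its *output* is the winner at its top node. We replace all of $R$ by a single symbol $*$.

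**Definition 14.** A *table* $\rho$ assigns a number $\rho(z,b)\in[0,1]$ to each gate $z$ and each $b\in B$. The *mock tournament* of $(\gamma,\rho)$ is played on $T_B$ as follows.

- Each closed side tree supplies a winner with the distribution determined by $\gamma$.
- Each open run is replaced by one match against $*$.
- Real players play each other according to $P$. Players of $L$ beat $*$, and a match between two copies of $*$ yields $*$.
- At gate $z$, a player $b\in B$ beats $*$ with probability $\rho(z,b)$.

The vector $\beta(\gamma,\rho)$ lists, for each gate $z$ and each $c\in B\cup\{*\}$, the probability that $z$ outputs $c$.

The vector $\beta$ does not record which players of $L$ advance. The next lemma shows that it still suffices for comparing prefixes.

**Lemma 15.** Let $\gamma$ be the prefix of a seeding $\sigma$ at time $t<r$, and suppose it has at most $g$ gates. There is a table $\rho$ such that, for every $\gamma'$ aligned with $\gamma$ and every hybrid $\sigma'$ of $\gamma'$ and $\sigma$,
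$$|\mathrm{val}(\sigma')-\mathrm{val}(\sigma)|\le10wg\,\zeta,\qquad\text{where }\zeta=\|\beta(\gamma,\rho)-\beta(\gamma',\rho)\|_\infty .$$
If $\mathrm{val}(\sigma)=1$ and the two vectors have their zeros and ones in the same places, then $\mathrm{val}(\sigma')=1$.

*Proof.* For a gate or leaf $z$ of $T_B$, let $\mu_z$ and $\mu'_z$ be the output distributions under $\sigma$ and $\sigma'$. Let $\lambda_z$ be $\mu_z$ conditioned on $R$, or any distribution on $R$ if $\mu_z(R)=0$.

If $z$ is an open run, let $\rho(z,b)$ be the probability that $b$ beats the winners of all its side trees in $\sigma$. If $z$ is a fork, $b$ lies below one input and $y$ is the other input, let $\rho(z,b)=\sum_v\lambda_y(v)P_{b,v}$. The other entries are never used. By induction from the leaves, the mock tournament of $(\gamma,\rho)$ has output distributions $\mu_z$ with $R$ merged into $*$.

Let $\nu_z$ be the output distribution in the mock tournament of $(\gamma',\rho)$, with $*$ replaced by a sample from $\lambda_z$. In the $\ell_1$ norm,
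$$\|(\nu_z-\mu_z)|_R\|\le\zeta,\qquad\|(\nu_z-\mu_z)|_{B\cup R}\|\le(|B|+1)\zeta\le4w\zeta. \tag{2}$$

Now feed the gate $z$ of the real tournament $\sigma'$ with independent players drawn from $\nu_y$, one for each input $y$. Let $\tilde\nu_z$ be the resulting output distribution. By the choice of $\rho$, the distributions $\tilde\nu_z$ and $\nu_z$ agree on $L\cup B$.

A gate can output a player of $R$ only if it is a fork or an open run and all its incoming players lie in $B\cup R$. In that case it behaves identically in $\sigma$ and $\sigma'$. There are at most two inputs, so (2) gives $\|(\tilde\nu_z-\mu_z)|_R\|\le8w\zeta$. Hence $\|\tilde\nu_z-\nu_z\|\le9w\zeta$.

Changing the distribution of one input changes the output distribution by at most the same distance. Therefore
$$\|\mu'_z-\nu_z\|\le9w\zeta+\sum_{y\text{ input of }z}\|\mu'_y-\nu_y\| .$$
At the top gate this gives $\|\mu'_z-\nu_z\|\le9wg\zeta$. Since $\alpha^*\in B$, we also have $|\nu_z(\alpha^*)-\mu_z(\alpha^*)|\le\zeta$. The bound follows.

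For the last claim, the hypothesis implies that $\nu_y$ and $\mu_y$ always have the same support within $B\cup R$. The support of an output depends only on the supports of the inputs. So $\tilde\nu_z$, $\mu_z$ and $\nu_z$ have the same support within $R$, and thus $\tilde\nu_z$ and $\nu_z$ have the same support. By induction, so do $\mu'_z$ and $\nu_z$. At the top gate $\nu_z(\alpha^*)=1$, which gives $\mathrm{val}(\sigma')=1$. ∎

*Proof of Theorem 4.* If $r=0$, then $n\le w$ and we try all seedings. Otherwise put $\eta=\varepsilon/(60wg^2J)$. To *round* $x\in[0,1]$, keep it if it is $0$ or $1$. Otherwise replace it by the midpoint of the interval $[i\eta,(i+1)\eta)$ that contains it.

A *fingerprint* of a prefix $\gamma$ consists of its signature, a table $\hat\rho$ with rounded entries, and the rounding of $\beta(\gamma,\hat\rho)$. Thus a prefix has one fingerprint for each rounded table. To *prune* a family of prefixes, first discard those with more than $g$ gates. Then align those with equal signatures, which is an isomorphism test on labeled rooted trees. Finally, keep one prefix for each fingerprint that occurs.

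*The algorithm.* A *step* extends a prefix in two stages. First it places zero or more of the next players, one at a time, each on the leftmost free leaf that lies in a closed side tree. Then it places one more player on any free leaf. A prefix admits at most $n^2$ steps.

Let $\mathcal F_0$ contain all placements of $X$ up to automorphism. For $j=1,\dots,J+1$, apply every step to every member of $\mathcal F_{j-1}$. Record the complete seedings obtained, and prune the other results to form $\mathcal F_j$. Return the best recorded seeding.

*Correctness.* Let $t_1<\dots<t_p=r$ list the active regular players of $\sigma^*$ together with $r$, and put $t_0=0$. Then $p\le J+1$. We claim that for each $j<p$ there is a seeding $\sigma_j$ such that:

- its prefix at time $t_j$ belongs to $\mathcal F_j$;
- its signatures at all times $t\ge t_j$ are those of $\sigma^*$;
- $\mathrm{val}(\sigma_j)\ge\mathrm{val}(\sigma^*)-j\varepsilon/(2J)$, and $\mathrm{val}(\sigma_j)=1$ if $\mathrm{OPT}=1$.

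For $j=0$, take a suitable automorphic image of $\sigma^*$.

Given $\sigma_j$, the players strictly between $t_j$ and $t_{j+1}$ are idle. Exchange each of them in turn with the player on the leaf that a step would choose. By Lemma 9 with $\gamma'=\gamma$, this preserves the value and all later signatures. The prefix $\gamma$ at time $t_{j+1}$ is now produced by a step. If $j+1=p$, the seeding is recorded.

Otherwise $\gamma$ has at most $g$ gates. After applying the automorphism used in pruning, take the table $\rho$ of Lemma 15 and its rounding $\hat\rho$. The family $\mathcal F_{j+1}$ contains a prefix $\gamma'$ aligned with $\gamma$ for which $\beta(\gamma',\hat\rho)$ and $\beta(\gamma,\hat\rho)$ have the same rounding.

A mock tournament consults its table at most once per gate. So replacing $\rho$ by $\hat\rho$ changes each entry of $\beta$ by at most $g\eta$. It also preserves which entries are $0$ or $1$, because the same match results are possible under both tables. Lemma 15 therefore applies with $\zeta\le(2g+1)\eta\le3g\eta$. Let $\sigma_{j+1}$ be a hybrid. It loses at most $30wg^2\eta=\varepsilon/(2J)$, it preserves a value of $1$, and by Lemma 9 it has the required signatures. This proves the claim.

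Some recorded seeding thus has value at least $\mathrm{val}(\sigma^*)-\varepsilon/2\ge\mathrm{OPT}-\varepsilon$, and has value $1$ if $\mathrm{OPT}=1$.

*Running time.* Insert the players of a bag one by one. Up to automorphism, the position of each is determined by the side tree it enters. So a given bag has at most $(3wh)^{3w}$ placements, and this also lets us enumerate $\mathcal F_0$.

A signature is determined by $t$, one of at most $2^{2w}$ bags, its placement, and the top node and type of each of at most $g$ runs. The rest of a fingerprint consists of $O(wg)$ numbers, each with $1/\eta+2$ possible values. Since $g=(w\log(2h)/\varepsilon)^{O(1)}$, the number of fingerprints is
$$n\cdot(2wh/\varepsilon)^{O(wg)}=n\cdot2^{(w\log(2h)/\varepsilon)^{O(1)}}.$$
Each vector $\beta$ is computed bottom-up in polynomial time, so the total time is polynomial in $|I|$ and this number. Lemma 2 gives the stated bound. ∎

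## 4 Application to PTF

We now prove the main results. In both, the input contains $k$ but neither the erratic players nor the ranking.

**Theorem 16.** Given a $k$-ranked instance and $\varepsilon>0$, a seeding of value at least $\mathrm{OPT}-\varepsilon$ can be computed in time $2^{(k/\varepsilon)^{O(1)}}|I|^{O(1)}$.

**Theorem 17.** Given a $k$-banded instance, one can find a seeding of value $1$, or report that none exists, in time $2^{k^{O(1)}}|I|^{O(1)}$.

Discarding unlikely upsets by a union bound over all pairs gives a band of width about $k\log n$, which is too wide for Theorem 4. Lemma 3 allows a second union bound over far fewer pairs.

**Lemma 18.** Given a $k$-ranked instance $P$ and $\varepsilon$, one can compute in polynomial time a $k'$-banded instance $P'$, with $k'=O(k\log(2kh/\varepsilon))$, in which the value of every seeding differs by at most $\varepsilon/4$.

*Proof.* Put
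$$G=\lceil k\log(8n^2/\varepsilon)\rceil,\qquad M=k+kh(2Gh+1),\qquad\tau=\frac{\varepsilon}{8M^2}.$$
Obtain $P'$ by replacing each entry below $\tau$ by $0$ and its complementary entry by $1$. Then $P'$ is $k'$-banded for $k'=\lceil k\log(2/\tau)\rceil$, which has the stated order.

Fix a seeding, and fix erratic players and a ranking as in Definition 1. Draw an outcome $D$ from $P$. Reversing its results of probability below $\tau$ gives an outcome $D'$ distributed according to $P'$. Except with probability $\binom n2 2^{1-G/k}\le\varepsilon/8$, the outcome $D$ has no upset across more than $G$ ranks. In that case neither does $D'$.

There are at most $kh$ maximal subtrees without erratic players. Let $U$ consist of the erratic players and, from each such subtree $S$, the players that are at most $\min S+2Gh$. Then $|U|\le M$, so $D$ and $D'$ agree on all pairs in $U$ except with probability $M^2\tau=\varepsilon/8$. When both good events occur, Lemma 3 with $w=G$ shows that $D$ and $D'$ give the same champion. ∎

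**Lemma 19.** Given a $k$-banded instance, one can compute in polynomial time a set of erratic players and a numbering that form an input to Banded PTF with $w=8k$.

*Proof.* Sort the players by increasing in-degree in the certainty digraph, and let $\pi(u)$ be the position of $u$. In the unknown numbering, regular player $u$ has in-degree between $u-1-k$ and $u-1+2k$. So $u$ precedes every regular $v>u+3k$, and
$$u-3k\le\pi(u)\le u+4k .$$

Call a pair *long* if $\pi(v)>\pi(u)+8k$ and $P_{v,u}>0$. Two regular players with this gap in $\pi$ satisfy $v>u+k$, so every long pair contains an erratic player. A maximal matching of long pairs therefore has at most $k$ pairs. Declare its endpoints and $\alpha^*$ erratic, and number the others in the order $\pi$. No long pair remains among them. ∎

*Proof of Theorem 17.* Apply Lemma 19, run the algorithm of Theorem 4 with $\varepsilon=1$, and compute the value of the result. ∎

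*Proof of Theorem 16.* Apply Lemma 18, then Lemma 19, and then Theorem 4 with error $\varepsilon/2$. The total loss is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$. Since $w=O(k\log(2kh/\varepsilon))$, the time is $2^{(k\log(2h)/\varepsilon)^{O(1)}}|I|^{O(1)}$. Lemma 2 gives the stated bound. ∎

**Corollary 20.** Suppose all but at most $k$ players have positive rational strengths $s_u$, with $P_{u,v}=s_u/(s_u+s_v)$ among them. Suppose also that each interval $[x,2x)$ contains the strengths of at most $k$ players. Then a seeding of value at least $\mathrm{OPT}-\varepsilon$ can be found in time $2^{(k/\varepsilon)^{O(1)}}|I|^{O(1)}$.

*Proof.* Number these players by decreasing strength. Then $s_{u+k}\le s_u/2$. For $u<v$ this gives $P_{v,u}\le s_v/s_u\le2^{-\lfloor(v-u)/k\rfloor}$, so the instance is $k$-ranked. ∎

## 5 Concluding remarks and future work

A designer can seed almost optimally even when no match is certain, provided that few players are erratic and upsets among the others decay exponentially with the rank gap. Our guarantee is additive, so it says little when $\mathrm{OPT}$ is very small. Whether a $(1-\varepsilon)$-factor approximation is FPT on banded instances remains open. Theorem 5 also leaves room for a scheme that is polynomial in $1/\varepsilon$ for each fixed $k$. Finally, it would be interesting to remove the bound on the density of strengths from Corollary 20.
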